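# Input signal generators beyond the SISO case: A sharp relaxation of Willems' fundamental lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Lee showed that a signal generator of dimension at least $L$ yields informative length-$L$ windows for almost all initial conditions of a single-input-single-output system. Their result requires a long enough experiment and no eigenvalue shared by the system and the generator. We find the exact counterpart for controllable systems of order $n$ with $m\ge2$ inputs. Under the same spectral assumption, a minimal generator that runs long enough serves every such system if and only if its two smallest observability indices satisfy $\nu_1\ge L$ and $\nu_1+\nu_2\ge 2L+\lfloor n/2\rfloor$. We then remove the spectral assumption. For $m=1$, every input of length at least $2L+n-1$ that is persistently exciting of order $L$ suffices. For $m\ge2$, we give explicit generators whose dimension is within two of the minimum. For $m\ge7$, the shortest input that serves every controllable system from almost all initial conditions has length $(m+1)(L+n/4)+O(m)$, whereas Willems' condition needs $(m+1)(L+n)-1$. All data are noise-free.

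## I. Introduction

Data-driven control replaces a model by measured trajectories. For a controllable linear time-invariant (LTI) system of order $n$, Willems' fundamental lemma [1] justifies this replacement. If the input is persistently exciting (PE) of order $L+n$, then the measured windows of length $L$ span all windows of the system. Such data are called informative.

This order cannot be lowered if the input has to serve every controllable system and every initial condition [4]. Shorter experiments are possible with online design [5], [6] or with prior knowledge of the system [7], [8]. A known zero initial state helps little in the related problem of robust stabilization, where an offline experiment with $m$ inputs still needs $mn+1$ steps [9].

Another option is to give up a null set of initial conditions. For one input, Markovsky, Prieto-Araujo, and Dörfler [3] modeled the input as the response of an autonomous system. They showed that excitation beyond order $L$ is needed only in nongeneric cases. Yang and Lee [2] obtained a precise design rule for single-input-single-output (SISO) systems: a signal generator of dimension $N_g\ge L$ gives informative data for almost all initial conditions. Their theorem requires disjoint spectra and a length $T\ge N_g+n+L-1$. They also point out the gap between this length and the lower bound $2L+n-1$.

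We improve their theorem with respect to the number of inputs, the spectral assumption, and the length. Our contributions are as follows.

(a) For any number of inputs, we characterize the generators that give informative data for every controllable system with disjoint spectrum and almost all of its initial conditions. For one input, we remove the spectral assumption and close the gap in the length (Section IV).

(b) For $m\ge2$ and without the spectral assumption, we determine the smallest generator dimension to within two. For $m\ge7$, we determine the shortest input length to within $O(m)$, and exactly when $n=6,10,14,\ldots$ (Section V).

(c) We transfer the results on generators to continuous time (Section VI).

The main tool is an exact rank test for an arbitrary input and an arbitrary controllable system. It replaces the Sylvester equation used in [2], [3]. It rests on an analogue of the Hall–Rado theorem [14] for cyclic subspaces, which we prove by adapting the induction of Halmos and Vaughan [15].

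Section II recalls the known results, and Section III describes inputs by polynomial modules. Sections IV–VI contain the results above, and Section VII concludes. Three auxiliary lemmas are proved in the Appendix.

*Notation:* We write $\sigma(A)$ for the spectrum, $\mathscr O_k(C,A)$ for the $k$-step observability matrix, and $c_+=\max\{c,0\}$. Polynomials are real unless stated otherwise. The degree of a rational function is that of its numerator minus that of its denominator, with $\deg0=-\infty$. The degree of a vector is the largest degree of an entry. For a scalar or row polynomial $\eta=\sum_k\eta_kz^k$, let $(\eta\star u)(t)=\sum_k\eta_ku(t+k)$. Modules are over $\mathbb R[z]$, and their dimensions are over $\mathbb R$. Throughout, $m,n,L\ge1$ and $T\ge L$.

## II. Preliminaries

Consider the system
$$x(t+1)=Ax(t)+Bu(t)\in\mathbb R^n,\qquad y(t)=Cx(t)+Du(t),\tag{1}$$
with $u(t)\in\mathbb R^m$ and any number of outputs. The pair $(A,B)$ is always assumed controllable.

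### A. Data representation of systems

Let $H_L(u)$ be the Hankel matrix whose columns are the $L$-windows of $u_{[0,T-1]}$. The input is PE of order $L$ if $H_L(u)$ has full row rank. Let $\mathscr B_L$ be the space of all input–output $L$-windows of (1). The data are *informative for $L$* if the measured windows span $\mathscr B_L$. This requires PE of order $L$.

With $\mathscr T_L$ the block Toeplitz matrix of Markov parameters,
$$\begin{bmatrix}H_L(u)\\H_L(y)\end{bmatrix}=\begin{bmatrix}I&0\\ \mathscr T_L&\mathscr O_L(C,A)\end{bmatrix}\mathscr D,\qquad \mathscr D:=\begin{bmatrix}H_L(u)\\x(0)\ \cdots\ x(T-L)\end{bmatrix}.$$
The first factor has image $\mathscr B_L$. Hence
$$\operatorname{rank}\mathscr D=mL+n\tag{2}$$
implies informativity. The converse holds when $\operatorname{rank}\mathscr O_L(C,A)=n$, for example when $C=I$, or when $(C,A)$ is observable and $L\ge n$.

Adapting the terminology of [4], we call an input *almost universal* if, for every system (1) of order $n$, the data are informative for $L$ for almost all $x(0)$. Equivalently, for every controllable pair, (2) holds for almost all $x(0)$. The exceptional initial conditions may depend on the system, but no system is excluded.

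### B. Brief summary of the SISO relaxation

A signal generator is a system
$$w(t+1)=S_gw(t)\in\mathbb R^{N_g},\quad w(0)=w_0,\qquad u(t)=L_gw(t)\in\mathbb R^m.\tag{3}$$

**Assumption 1.** $(L_g,S_g)$ is observable.

**Assumption 2.** $(S_g,w_0)$ is controllable.

**Assumption 3.** $\sigma(A)\cap\sigma(S_g)=\emptyset$.

Assumptions 1–2 only say that the generator is minimal. The following result is the one we improve. It is not used in our proofs.

**Proposition 1** ([2, Theorem 1]). *Let (1) be SISO and observable, and let Assumptions 1–3 hold. If $N_g<L$, the data are never informative for $L$. If $N_g\ge L$ and $T\ge N_g+n+L-1$, they are informative for almost all $x(0)$, and for all $x(0)$ when $N_g\ge L+n$.*

## III. Indices of inputs and signal generators

### A. Indices of a finite input

Let $\hat u(z)=\sum_{t=0}^{T-1}u(t)z^{-t-1}$. Let $\mathscr F$ be the module of all rows $f=(\eta,\varphi)$ with $\eta\in\mathbb R[z]^{1\times m}$ and $\varphi\in\mathbb R[z]$. Define
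$$|f|:=\max\{\deg\eta,\ T+1+\deg(\eta\hat u-\varphi)\}=\deg(fG),\qquad G:=\begin{bmatrix}I_m&z^{T+1}\hat u\\0&-z^{T+1}\end{bmatrix}.$$
This is the classical description of Hankel kernels by Padé approximants [12], [13].

Since $G$ is a nonsingular polynomial matrix, the theory of row-reduced matrices applies [10], [11, Section 6.3]. Every submodule $\mathscr G\subseteq\mathscr F$ of rank $q$ has a *reduced basis* $f_1,\ldots,f_q$, ordered by degree, such that
$$\Big|\sum_i\rho_if_i\Big|=\max_i(\deg\rho_i+|f_i|)\quad\text{for all }\rho_i\in\mathbb R[z].$$
Its *degree* $|\mathscr G|:=\sum_i|f_i|$ is the largest degree of a $q\times q$ minor of $PG$, for any basis matrix $P$ of $\mathscr G$. Write $\mathscr G_{<\ell}=\{f\in\mathscr G:|f|<\ell\}$. We use three standard consequences.

- **(F1)** $\dim\mathscr G_{<\ell}=\sum_i(\ell-|f_i|)_+\ge q\ell-|\mathscr G|$.
- **(F2)** If $\mathscr G'\subseteq\mathscr G$ also has rank $q$, then $|\mathscr G'|-|\mathscr G|=\dim(\mathscr G/\mathscr G')$.
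- **(F3)** A rank-$k$ submodule of $\mathscr G$ has degree at least $|f_1|+\cdots+|f_k|$. Its degree is at most the sum of the degrees in any of its bases.

The *indices* $\delta_1(u)\le\cdots\le\delta_{m+1}(u)$ of the input are the degrees in a reduced basis of $\mathscr F$. They are nonnegative and sum to $\deg\det G=T+1$. For a monic polynomial $b$, let
$$\mathscr Z_b:=\{(\eta,\varphi)\in\mathscr F: b\text{ divides }\eta\},\qquad\text{so that}\qquad\mathscr Z_b/b\mathscr F\cong\mathbb R[z]/(b).$$

**Lemma 1.**

(a) *For $1\le\ell\le T+1$, the map $(\eta,\varphi)\mapsto\eta$ is an isomorphism from $\mathscr F_{<\ell}$ onto*
$$\mathscr N_\ell(u):=\{\eta:\deg\eta<\ell,\ (\eta\star u)(t)=0\text{ for }0\le t\le T-\ell\}.$$
*In particular, $u$ is PE of order $L$ if and only if $\delta_1(u)\ge L$.*

(b) *Let $b$ be monic of degree $r<T$, and regard $b\star u$ as an input of length $T-r$. Every rank-$q$ submodule of $\mathscr Z_b$ has degree at least $qr+\sum_{i\le q}\delta_i(b\star u)$.*

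*Proof.* (a) The inequality $|f|<\ell$ means $\deg\eta<\ell$ and $\deg(\eta\hat u-\varphi)\le\ell-T-2$. The latter says that $\varphi$ is the polynomial part of $\eta\hat u$ and that the coefficients of $z^{-t-1}$ in $\eta\hat u$ vanish for $0\le t\le T-\ell$. These coefficients are $(\eta\star u)(t)$.

(b) Put $u'=b\star u$. Then $b\hat u=\pi+\hat u'+\epsilon$, where $\pi$ is polynomial and $\deg\epsilon\le r-T-1$. The map $(\eta,\varphi)\mapsto(b\eta,\varphi+\eta\pi)$ is a module isomorphism from $\mathscr F$ onto $\mathscr Z_b$. Since $T+1+\deg(\eta\epsilon)\le r+\deg\eta$, the image of $(\eta,\varphi)$ has degree
$$r+\max\{\deg\eta,\ T-r+1+\deg(\eta\hat u'-\varphi)\}.$$
This is $r$ plus the degree of $(\eta,\varphi)$ with respect to $u'$. Now apply (F3). ∎

### B. Observability indices of a signal generator

Let (3) satisfy Assumptions 1–2. Its *observability indices* $0\le\nu_1\le\cdots\le\nu_m$ are defined by
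$$\operatorname{rank}\mathscr O_\ell(L_g,S_g)=\sum_i\min\{\ell,\nu_i\}\quad\text{for all }\ell.$$
They sum to $N_g$. Since $H_L(u)=\mathscr O_L(L_g,S_g)[w(0)\ \cdots\ w(T-L)]$, PE of order $L$ requires $\nu_1\ge L$. The converse holds if $T\ge N_g+L-1$.

Let $p=\det(zI-S_g)$ and $\hat u_g=L_g(zI-S_g)^{-1}w_0$. Define the module homomorphism
$$\psi:\mathscr F\to\mathbb R[z],\qquad\psi(\eta,\varphi)=p\,(\eta\hat u_g-\varphi),$$
and let $\mathscr K=\ker\psi$. We write $\eta\star u\equiv0$ if $\eta$ annihilates the entire infinite response of (3).

**Lemma 2.** *For every $T$, we have $\deg\psi(f)\le|f|+N_g-T-1$ and*
$$\mathscr K=\{(\eta,\eta\hat u_g):\eta\star u\equiv0\}.$$
*On $\mathscr K$ we have $|f|=\deg\eta$, and a reduced basis of $\mathscr K$ has degrees $\nu_1,\ldots,\nu_m$.*

*Proof.* The bound on $\deg\psi(f)$ and the equality $|f|=\deg\eta$ on $\mathscr K$ follow from $\deg(\hat u_g-\hat u)\le-T-1$. The function $\eta\hat u_g$ is polynomial exactly when $\eta\star u\equiv0$. By Assumption 2,
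$$\dim\mathscr K_{<\ell}=m\ell-\operatorname{rank}\mathscr O_\ell(L_g,S_g)=\sum_i(\ell-\nu_i)_+.$$
Comparison with (F1) gives the last claim. ∎

### C. Interleaved signals have balanced indices

Let $v(t)=\sum_{i=1}^{N_g}c_i\zeta_i^t$ be a real scalar signal, where $c_i\in\mathbb C\setminus\{0\}$ and the complex numbers $\zeta_i^m$ are distinct. We call
$$u(t)=[v(mt)\ \ v(mt+1)\ \cdots\ v(mt+m-1)]^\top$$
an *interleaved input with $N_g$ modes*. For example, $v$ can be a multisine with $\lfloor N_g/2\rfloor$ distinct frequencies in $(0,\pi/m)$, plus a nonzero constant if $N_g$ is odd.

The $\ell$-window of $u$ at time $t$ is $\sum_ic_i(\zeta_i^m)^t[1\ \zeta_i\ \cdots\ \zeta_i^{m\ell-1}]^\top$. By the Vandermonde determinant, these windows span a space of dimension $\min\{m\ell,N_g\}$. Thus a minimal generator of $u$ has dimension $N_g$ and satisfies $\nu_m-\nu_1\le1$.

Filtering by a monic polynomial $b$ replaces $c_i$ by $c_ib(\zeta_i^m)$. Hence $b\star u$ is again interleaved, with at least $N_g-\deg b$ modes.

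## IV. Sharp relaxation of Willems' fundamental lemma

### A. An exact test for the rank condition

For a monic polynomial $a$, let $\mathscr Y_a$ consist of all $(\eta,\varphi)\in\mathscr F$ with
$$\eta=a\big(\theta+\xi(zI-A)^{-1}B\big),\qquad\theta\in\mathbb R[z]^{1\times m},\quad\xi\in\mathbb R^{1\times n},\quad\xi a(A)=0.\tag{4}$$
The condition $\xi a(A)=0$ makes $\eta$ polynomial. By controllability, $\eta$ determines $\theta$ and $\xi$. The identity $z(zI-A)^{-1}=I+A(zI-A)^{-1}$ shows that $\mathscr Y_a$ is a module. It contains $\mathscr Z_a$, and
$$\dim(\mathscr Y_a/\mathscr Z_a)=\dim\ker a(A)\le n.\tag{5}$$
Let $\mu$ denote the minimal polynomial of $A$.

**Proposition 2.** *For any input $u_{[0,T-1]}$ and any controllable pair, the following are equivalent.*

(a) *Condition (2) holds for almost all $x(0)$.*

(b) *Condition (2) holds for some $x(0)$.*

(c) *$\dim(\mathscr Y_a)_{<L+\deg a}\le\deg a$ for every monic $a$.*

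(d) *The inequality in (c) holds for every monic divisor $a$ of $\mu$, including $a=1$.*

*Proof.* The minors of $\mathscr D$ are polynomials in $x(0)$, so (a) and (b) are equivalent. Clearly (c) implies (d).

Let $N=T-L+1$ and $d=\deg a$, and let $x^0(t)$ be the state response from zero. Let $\mathscr V_a$ be the $d$-dimensional space of scalar sequences $e$ with $a\star e\equiv0$. The strictly proper parts of the fractions $\varphi/a$ are exactly the series $\sum_te(t)z^{-t-1}$ with $e\in\mathscr V_a$.

For $\eta$ as in (4), the inequality $|(\eta,\varphi)|<L+d$ means
$$\deg\theta<L,\qquad\deg\big((\theta+\xi(zI-A)^{-1}B)\hat u-\varphi/a\big)\le-N-1.$$
The second condition fixes the polynomial part of $\varphi/a$ and the next $N$ coefficients. Hence $(\mathscr Y_a)_{<L+d}$ is isomorphic to the space $\mathscr W_a$ of triples $(\theta,\xi,e)$ with $\deg\theta<L$, $\xi a(A)=0$, $e\in\mathscr V_a$, and
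$$(\theta\star u)(t)+\xi x^0(t)=e(t),\qquad0\le t<N.\tag{6}$$

((b) ⇒ (c)) Map $(\theta,\xi,e)\in\mathscr W_a$ to the sequence $e(t)+\xi A^tx(0)$, which lies in $\mathscr V_a$. By (6), its first $N$ samples form the row $[\theta_0\ \cdots\ \theta_{L-1}\ \xi]\mathscr D$. Under (2), this map is therefore injective, and $\dim\mathscr W_a\le d$.

((d) ⇒ (b)) The case $a=1$ says that $H_L(u)$ has full row rank. Let $V=\mathbb R[z]/(\mu)\oplus\mathbb R^n$ and $F(g,x)=(zg,Ax)$. Identify $g\in\mathbb R^N$ with $\sum_{t<N}g_tz^t$, and put
$$K=\Big\{\Big(g\bmod\mu,\ \sum_{t<N}g_tx^0(t)\Big):H_L(u)g=0\Big\}\subseteq V.$$

Let $a$ divide $\mu$. A functional vanishing on $a(F)V$ has the form $(g,x)\mapsto\xi x-\sum_tg_te(t)$, with $\xi a(A)=0$ and $e\in\mathscr V_a$. It also vanishes on $K$ exactly when (6) holds for some $\theta$ of degree less than $L$. Therefore
$$\operatorname{codim}(K+a(F)V)\le\dim\mathscr W_a\le\deg a.$$
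The bound by $\deg a$ extends to every monic $a$, because $a$ and $\gcd(a,\mu)$ give the same subspace $a(F)V$.

By Lemma 5 in the Appendix, $K+\operatorname{span}\{v,Fv,\ldots\}=V$ for almost all $v$. Choose such a $v$ whose first component is invertible modulo $\mu$. Multiplying by its inverse does not change the span, so we may take $v=(1,-x_0)$.

The surjection $(g,x)\mapsto g(A)x_0+x$ from $V$ to $\mathbb R^n$ vanishes on this span, so it maps $K$ onto $\mathbb R^n$. For $x(0)=x_0$, this says that $[x(0)\ \cdots\ x(N-1)]$ maps $\ker H_L(u)$ onto $\mathbb R^n$. Thus (2) holds. ∎

The next two lemmas eliminate the system from the test. The first extracts structure in the input from a failure. The second builds a failing system from such structure.

**Lemma 3.** *Let $u$ be PE of order $L$, and suppose that (2) fails for all $x(0)$. Then there are integers $q\ge2$, $\gamma\ge0$, and $0\le r\le d\le n$, a monic divisor $b$ of $\mu$ of degree $r$, and rank-$q$ modules $\mathscr G_1\subseteq\mathscr G\subseteq\mathscr F$ such that*
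$$\gamma+1\le(q-1)d,\qquad\gamma+1+d-r\le n,\tag{7}$$
$$|\mathscr G|=qL+\gamma,\qquad\mathscr G\cap b\mathscr F=b\mathscr G,\tag{8}$$
$$\mathscr G_1\subseteq\mathscr Z_b,\qquad|\mathscr G_1|=|\mathscr G|+(q-1)r.\tag{9}$$
*In particular, $\gamma<n$.*

*Proof.* Let $a$ violate Proposition 2(d), and put $d=\deg a$. Let $f_1,\ldots,f_q$ be the members of a reduced basis of $\mathscr Y_a$ that have degree below $L+d$. Let $\mathscr G'$ be the module they generate. By (F1),
$$q(L+d)-|\mathscr G'|\ge d+1.\tag{10}$$
Let $\mathscr G$ be the intersection of $\mathscr F$ with the $\mathbb R(z)$-span of $\mathscr G'$. Then $\mathscr G\cap c\mathscr F=c\mathscr G$ for every nonzero polynomial $c$. Also $\mathscr G\cap\mathscr Y_a=\mathscr G'$, because the $f_i$ are part of a basis of $\mathscr Y_a$.

Put $\gamma=|\mathscr G|-qL$. Lemma 1(a) gives $\gamma\ge0$. Since $|\mathscr G|\le|\mathscr G'|$, (10) gives the first inequality in (7), and hence $q\ge2$.

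Let $\mathscr G_0=\mathscr G\cap\mathscr Z_a=\mathscr G'\cap\mathscr Z_a$. The module $\mathscr G_0/a\mathscr G$ embeds in $\mathscr Z_a/a\mathscr F\cong\mathbb R[z]/(a)$. It is therefore isomorphic to $\mathbb R[z]/(b)$ for a monic divisor $b$ of $a$. With $r=\deg b$, (F2) gives $|\mathscr G_0|=|\mathscr G|+qd-r$.

Next, $\mathscr G'/\mathscr G_0$ embeds in $\mathscr Y_a/\mathscr Z_a$. By (5) and (10),
$$n\ge\dim\ker a(A)\ge|\mathscr G_0|-|\mathscr G'|\ge\gamma+1+d-r.\tag{11}$$

Finally, $b\mathscr G_0\subseteq a\mathscr G$, so $\mathscr G_0=(a/b)\mathscr G_1$ for a module $\mathscr G_1\subseteq\mathscr G$. The inclusion $\mathscr G_0\subseteq\mathscr Z_a$ gives $\mathscr G_1\subseteq\mathscr Z_b$. Its degree is $|\mathscr G_0|-q(d-r)=|\mathscr G|+(q-1)r$. ∎

**Lemma 4.** *Let $b$ be monic of degree $r$, and let $\mathscr G_1\subseteq\mathscr Z_b$ have rank $q\ge1$. Suppose that integers $d\ge r$ and $s$ satisfy*
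$$0\le s\le\min\{n,qd-r\},\qquad|\mathscr G_1|\le q(L+r)+s-d-1.$$
*Suppose also that $d>r$ or that $b$ has only real roots. Then there is a controllable pair of order $n$, constructed from $b,\mathscr G_1,d,s$ alone, for which (2) fails for all $x(0)$. If $b=1$, its spectrum can be chosen to avoid any given finite set.*

*Proof.* Choose $\lambda\in\mathbb R$ and set
$$a=(z-\lambda)^{d-r}b,\qquad\mathscr G_0=(z-\lambda)^{d-r}\mathscr G_1\subseteq\mathscr Z_a,\qquad\mathscr G=\{f\in\mathscr F:bf\in\mathscr G_1\}.$$
Since $\mathscr G_1/b\mathscr G$ embeds in $\mathscr Z_b/b\mathscr F$, we have $\dim(\mathscr G/\mathscr G_1)\ge qr-r$. Hence $\dim(\mathscr G/\mathscr G_0)\ge qd-r\ge s$.

The quotient $\mathscr G/\mathscr G_0$ is annihilated by $a$. Unless it is zero, multiplication by $z$ has a real eigenvalue on it: $\lambda$ if $d>r$, and a root of $b$ otherwise. By the real Schur form, this map has invariant subspaces of every dimension. So there is a module $\mathscr G'$ between $\mathscr G_0$ and $\mathscr G$ with $\dim(\mathscr G'/\mathscr G_0)=s$. By (F2),
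$$|\mathscr G'|=|\mathscr G_1|+q(d-r)-s\le q(L+d)-d-1.$$
Thus $\dim\mathscr G'_{<L+d}\ge d+1$ by (F1).

The strictly proper parts of $\eta/a$, for $(\eta,\varphi)\in\mathscr G'$, form a space of dimension at most $s$. Let the rows of $R(z)$ be a basis of it. Since $\mathscr G'$ is a module, $zR=A_1R+B_1$ for constant matrices $A_1,B_1$. Hence $R=(zI-A_1)^{-1}B_1$. The rows of $R$ are independent over $\mathbb R$, so $(A_1,B_1)$ is controllable. The strictly proper part $a(A_1)R$ of $aR$ is zero, so $a(A_1)=0$.

Complete the pair to order $n$ by adding scalar systems driven by the first input, with distinct real poles that are not roots of $a$. The resulting pair is controllable and satisfies $\mathscr G'\subseteq\mathscr Y_a$. It therefore violates Proposition 2(c). If $b=1$, each of its eigenvalues is $\lambda$ or an added pole, and these can be chosen outside any finite set. ∎

### B. New fundamental lemma

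We can now state the main result. Put $\nu_2=\infty$ when $m=1$, and let
$$T_g:=N_g+L-1+(L+n-\nu_1)_+.$$

**Theorem 1.** *Let the input be produced by a generator (3) satisfying Assumptions 1–2.*

(a) *If $\nu_1<L$, the data fail to be informative for $L$, for every system, every $T$, and every $x(0)$.*

(b) *If $\nu_1+\nu_2<2L+\lfloor n/2\rfloor$, there is a controllable and observable system of order $n$, satisfying Assumption 3, whose data fail to be informative for $L$ for every $T$ and every $x(0)$.*

(c) *If $\nu_1\ge L$, $\nu_1+\nu_2\ge2L+\lfloor n/2\rfloor$, and $T\ge T_g$, then for every system (1) satisfying Assumption 3, condition (2) holds and the data are informative for $L$, for almost all $x(0)$.*

For comparison, Willems' condition requires $\nu_1\ge L+n$, and hence $N_g\ge m(L+n)$. To express the saving, define
$$\kappa_m:=\Big\lfloor\frac n2\Big\rfloor+(m-2)\Big\lfloor\frac{n+2}4\Big\rfloor=\frac{mn}4+O(m).$$

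**Corollary 1.** *For $m\ge2$, the smallest dimension of a generator for which the conclusion of Theorem 1(c) holds for some $T$ is $mL+\kappa_m$. Every interleaved input with this number of modes attains it.*

For one input, neither the generator nor Assumption 3 is needed.

**Theorem 2.** *Let $m=1$, and fix any controllable pair and any input. Condition (2) holds for almost all $x(0)$ if and only if the input is PE of order $L$ and $T\ge2L+n-1$.*

In particular, every scalar generator satisfying Assumptions 1–2 with $L\le N_g\le L+n$ is almost universal at length $2L+n-1$. For observable systems with $L\ge n$, no shorter data are informative. This closes the gap noted in [2].

*Proof of Theorem 1.* In case (a), the input is not PE of order $L$.

In case (b), let $\mathscr G_1$ be generated by the first two members of a reduced basis of $\mathscr K$. By Lemma 2, this module can be chosen independently of $T$, and it has degree $\nu_1+\nu_2$ for every $T$. Apply Lemma 4 with $b=1$, $q=2$, $d=\lfloor n/2\rfloor$, and $s=2d$, avoiding $\sigma(S_g)$. Then take $C=I$.

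In case (c), the input is PE of order $L$. Suppose that the conclusion is false. By Proposition 2, condition (2) then fails for all $x(0)$, and Lemma 3 applies.

*Step 1: $\mathscr G\subseteq\mathscr K$.* Otherwise, a reduced basis of $\mathscr G$ has two distinct members $f,f'$ with $\psi(f)\ne0$. Then $\psi(f)f'-\psi(f')f$ is a nonzero element of $\mathscr K$. Lemma 2 gives
$$\nu_1\le|f|+|f'|+N_g-T-1.$$
Since $T\ge T_g$, we get $|f|+|f'|\ge2L+n$. The other basis members have degree at least $L$. Thus $\gamma\ge n$, contrary to Lemma 3. This step uses only $\nu_1\ge L$ and $T\ge T_g$, and it implies $2\le q\le m$.

*Step 2: $r=0$.* Every $(\eta,\varphi)\in\mathscr G_1$ satisfies $p\varphi=\eta\,(p\hat u_g)$, and $b$ divides $\eta$. By Assumption 3, $b$ and $p$ are coprime, so $b$ divides $\varphi$. Hence $\mathscr G_1\subseteq\mathscr G\cap b\mathscr F=b\mathscr G$. It follows that $|\mathscr G_1|\ge|\mathscr G|+qr$, and (9) forces $r=0$.

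*Step 3.* Put $\gamma_0=\nu_1+\nu_2-2L\ge0$. By Step 1 and (F3), $\gamma\ge\sum_{i\le q}(\nu_i-L)\ge q\gamma_0/2$. Using (7) and $q^2\ge4(q-1)$, we obtain
$$n\ge\gamma+1+d\ge\frac{q(\gamma+1)}{q-1}\ge\frac{q^2\gamma_0}{2(q-1)}+\frac q{q-1}>2\gamma_0+1.$$
Hence $\gamma_0<\lfloor n/2\rfloor$, which contradicts the hypothesis. ∎

*Proof of Corollary 1.* Apply Lemma 6 in the Appendix to the integers $\nu_i-L$, with $q=2$ and $j=\lfloor n/2\rfloor$. The index conditions of Theorem 1(c) imply $N_g\ge mL+\kappa_m$, and the converse holds when $\nu_m-\nu_1\le1$. ∎

*Proof of Theorem 2.* The conditions are necessary because $\mathscr D$ contains $H_L(u)$ and has $T-L+1$ columns. Conversely, suppose that they hold but (2) fails for all $x(0)$. In Lemma 3 we have $q=2$, since $\mathscr F$ has rank two. Then $\gamma\ge|\mathscr F|-2L=T+1-2L\ge n$, a contradiction. ∎

**Remark 1.** The condition on $\nu_1+\nu_2$ has no SISO analogue because it is needed only for derogatory matrices $A$, such as those of plants with identical decoupled subsystems. Indeed, if $A$ is non-derogatory, then $\dim\ker a(A)=d$ in (11). This forces $r\ge1$ and already contradicts Step 2.

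## V. Multi-input design without the spectral assumption

Let $m\ge2$ in this section. We now ask for inputs that serve all controllable systems, including those that share eigenvalues with the generator.

### A. Dimension of the signal generator

Define, with the maximum taken over integers,
$$\kappa_m^*:=\max_{2\le q\le m,\ \ n/q\le d\le n}\Big\{\min\{n,(q-1)d\}+(m-q)\Big\lceil\frac{n-d}q\Big\rceil\Big\}.\tag{12}$$

**Theorem 3.**

(a) *Every interleaved input with $N_g\ge mL+\kappa_m^*$ modes and length $T\ge T_g$ is almost universal.*

(b) *If a generator satisfying Assumptions 1–2 produces an almost universal input of some length, then $N_g\ge mL+\kappa_m^*-2$. If moreover $\sigma(S_g)\subset\mathbb R$, then $N_g\ge mL+\kappa_m^*$.*

Directly from (12), $\kappa_2^*=\kappa_3^*=n$. For $m\ge6$, we have $\kappa_m^*\le mn/4+m-2$. To see this, note that dropping the ceiling in (12) loses at most $m-2$. The remaining function of $d$ is largest at $n/q$ or at $n/(q-1)$, where its values are
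$$\frac{m(q-1)}{q^2}n\le\frac{mn}4\qquad\text{and}\qquad n+\frac{(m-q)(q-2)}{q(q-1)}n\le\frac{(m+3)n}6\le\frac{mn}4.$$
Thus, for $m\ge6$, removing Assumption 3 from Corollary 1 costs only $O(m)$ additional states.

*Proof of Theorem 3.* (a) Here $\nu_1\ge L$. Suppose that (2) fails for some controllable pair and all $x(0)$. Apply Lemma 3 and put $j=\gamma-r+1$. Step 1 in the proof of Theorem 1 gives $\mathscr G\subseteq\mathscr K$ and $q\le m$.

By (9) and Lemma 2, a reduced basis of $\mathscr G_1$ has the form $(b\eta_i,b\eta_i\hat u_g)$. The rows $\eta_i$ are independent, they annihilate $b\star u$, and their degrees sum to $qL+j-1$. By (F3), the $q$ smallest observability indices of a minimal generator of $b\star u$ sum to at most $qL+j-1$.

By Section III-C, the indices of that generator differ by at most one and sum to at least $N_g-r$. Lemma 6 gives
$$N_g-mL<\gamma+1+(m-q)\lceil j/q\rceil.$$
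Let $d'=\max\{d,\lceil n/q\rceil\}$. By (7), $\gamma+1\le\min\{n,(q-1)d'\}$. Also $j\le n-d'$. This is (7) if $d'=d$, and otherwise it follows from $j\le(q-1)d<n-n/q$. Thus $N_g-mL<\kappa_m^*$, a contradiction.

(b) Let $(q,d)$ attain the maximum in (12). Put
$$r_0=\min\{d,qd-n\},\qquad j=n-d,\qquad J=j+(m-q)\lceil j/q\rceil,$$
so that $\kappa_m^*=r_0+J$. Suppose that the asserted bound is violated.

If $\sigma(S_g)\subset\mathbb R$, let $r=r_0$. Otherwise let $r$ be the largest even integer below $r_0$, or $r=0$ if $r_0=0$. In this second case, $r_0-2\le r<d$. In both cases, $(N_g-r)_+<mL+J$.

Choose a real monic $b$ of degree $r$ that divides $p$ or is a multiple of $p$, with only real roots in the first case. Then $(b\star u)(t)=L_gS_g^tb(S_g)w_0$ has a minimal generator of dimension at most $(N_g-r)_+$. By Lemmas 2 and 6, there are $q$ independent rows $\eta_i$ that annihilate $b\star u$ and whose degrees sum to at most $qL+j-1$.

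The elements $(b\eta_i,b\eta_i\hat u_g)\in\mathscr K$ generate a module $\mathscr G_1\subseteq\mathscr Z_b$ with $|\mathscr G_1|\le q(L+r)+n-d-1$. Since $n\le qd-r$, Lemma 4 applies with $s=n$. Hence the input is not almost universal. ∎

### B. Length of the input

We finally allow arbitrary input sequences and minimize $T$. Let
$$\alpha_m:=\max\Big\{\frac32,\ \frac{m+5}6,\ \frac{m+1}4\Big\}.$$

**Theorem 4.**

(a) *Every almost universal input has length $T\ge(m+1)L+\kappa_{m+1}-1$.*

(b) *If $T\ge(m+1)L+\alpha_mn+m-3$, then almost every input in $\mathbb R^{mT}$ is almost universal.*

(c) *If $m\ge7$ and $n\ge6$, the conclusion of (b) holds for*
$$T\ge(m+1)\Big(L+\frac{n+2}4\Big)-2.$$
*If in addition $n\equiv2\pmod4$, this bound equals the one in (a) and is the exact minimum length.*

For $m\ge7$ we have $\alpha_m=(m+1)/4$, so the minimum length is $(m+1)(L+n/4)+O(m)$ for all $n$ and $L$. For example, let $m=7$, $n=30$, and $L=1$. Serving all initial conditions requires PE of order $L+n$ [4], and hence 247 samples. Serving almost all initial conditions of every controllable system requires exactly 70.

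*Proof of Theorem 4.* (a) Suppose that $\delta_1+\delta_2<2L+\lfloor n/2\rfloor$. Let $\mathscr G_1$ be generated by the first two members of a reduced basis of $\mathscr F$. Lemma 4, with $b=1$, $q=2$, $d=\lfloor n/2\rfloor$, and $s=2d$, gives a failing system. Hence an almost universal input has $\delta_1+\delta_2\ge2L+\lfloor n/2\rfloor$. Lemma 6 and $\sum_i\delta_i=T+1$ give (a).

(b) Put $M=m+1$ and $E=T+1-ML$. Under the hypothesis of (b) or (c), we have $E\ge0$ and $T>n$. For a tuple of indices $\delta$, let
$$h(\delta)=\sum_{i,k}(\delta_k-\delta_i-1)_+.$$
For monic $b$ of degree $r\le n$, the linear map $u\mapsto b\star u$ is onto $\mathbb R^{m(T-r)}$. By Lemma 7 in the Appendix, the pairs $(b,u)$ with $\delta(b\star u)=\delta$ form a semialgebraic set of dimension at most $r+mT-h(\delta)$. If $h(\delta)>r$, its projection to $\mathbb R^{mT}$ is null. There are finitely many choices of $r$ and $\delta$. Thus almost every $u$ satisfies
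$$h(\delta(b\star u))\le\deg b\qquad\text{for all monic }b\text{ with }\deg b\le n.\tag{13}$$

Fix such a $u$. The case $b=1$ shows that its indices differ by at most one. Since $E\ge0$, it is PE of order $L$.

Suppose that (2) fails for some controllable pair and all $x(0)$. Apply Lemma 3, and put $j=\gamma-r+1$ and $\delta'=\delta(b\star u)$. By (9) and Lemma 1(b), $\sum_{i\le q}\delta'_i\le qL+j-1$. Therefore (13) gives
$$\begin{aligned}r\ge\sum_{i\le q<k}(\delta'_k-\delta'_i-1)&=q(T+1-r)-M\sum_{i\le q}\delta'_i-q(M-q)\\&\ge q(E-r)-M(j-1)-q(M-q).\end{aligned}$$
Equivalently,
$$E\le\frac{Mj+(q+1)r}q+M-\frac Mq-q.$$

From (7), we have $j+d\le n$ and $j+r\le(q-1)d$. Together with $r\le d$, these give
$$j\le\min\Big\{n-r,\ \frac{(q-1)n-r}q\Big\}.$$
This bound is piecewise linear in $r\in[0,n]$, with its only possible break at $r=n/(q-1)$. Evaluating at $r=0$, $n/(q-1)$, and $n$, we obtain
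$$E\le n\max\{X_1,X_2,X_3\}+M-\frac Mq-q,\tag{14}$$
where
$$X_1=\frac{M(q-1)}{q^2},\qquad X_2=\frac{M(q-2)+q+1}{q(q-1)},\qquad X_3=\frac{q+1}q.$$
Here $X_1\le M/4$ and $X_3\le3/2$. Also $X_2=3/2$ for $q=2$, and $X_2\le(M+4)/6$ for $q\ge3$. Since $M/q+q\ge2\sqrt M>3$, (14) gives $E<\alpha_mn+m-2$. This contradicts the hypothesis of (b).

(c) The hypothesis is $E\ge M(n+2)/4-1$. Put $\varepsilon=1/2-1/q$. To contradict (14), it suffices to show that
$$n(M/4-X_i)>M\varepsilon-q+1,\qquad i=1,2,3.$$
For $q=2$, the left side is nonnegative and the right side is $-1$.

Let $q\ge3$, so that $n\varepsilon\ge1$. For $i=1$, the left side equals $nM\varepsilon^2\ge M\varepsilon$. For $i=2,3$, we have $X_i\le(M+4)/6$, so the left side is at least $M/2-4$. The right side is smaller because $M/q+q\ge2\sqrt8>5$.

Finally, if $n=4k-2$, then $\kappa_{m+1}=Mk-1$. Both bounds on $T$ then equal $M(L+k)-2$. ∎

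## VI. Continuous-time fundamental lemma

Replace the shifts in (1) and (3) by derivatives. As in [2], replace windows by the jets $(u,\ldots,u^{(L-1)},y,\ldots,y^{(L-1)})$. Data on $[0,T]$, with any real $T>0$, are informative for $L$ if the jets at times in $(0,T)$ span the space of all jets of the system.

**Theorem 5.** *The statements on informativity in Theorem 1, Corollary 1, and Theorem 3 hold in continuous time, for the same generator matrices and every $T>0$. For $m=1$, Assumptions 1–2 and $N_g\ge L$ suffice for every controllable system and almost all $x(0)$.*

*Proof.* Let
$$\mathscr A=\begin{bmatrix}S_g&0\\BL_g&A\end{bmatrix},\qquad\chi=\begin{bmatrix}w_0\\x(0)\end{bmatrix}.$$
There is a single matrix $W$ such that the continuous-time jets are $We^{\mathscr At}\chi$ and the discrete-time windows are $W\mathscr A^t\chi$. The space of all jets is the same subspace $\mathscr B_L$ as in Section II. By analyticity, the vectors $e^{\mathscr At}\chi$ with $t\in(0,T)$ have the same span as $\chi,\mathscr A\chi,\ldots$. Hence the continuous-time data are informative exactly when all sufficiently long discrete-time data are. The claims follow from Theorems 1–3 and Corollary 1. ∎

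## VII. Conclusion

The SISO relaxation of Yang and Lee extends to several inputs in an exact form, governed by the two smallest observability indices of the generator. For one input, the spectral assumption is unnecessary and the length $2L+n-1$ suffices. For at least seven inputs, discarding a null set of initial conditions of each system replaces $n$ by $n/4$ in the length required by Willems' lemma, up to $O(m)$ samples, and no offline input does better.

For $2\le m\le6$, the bounds in Theorem 4 have different coefficients of $n$, and we have not determined the optimal length. Our results concern exact rank and do not bound the conditioning of the data.

## Appendix

**Lemma 5.** *Let $F$ be a linear map on a finite-dimensional real space $V$, and let $K\subseteq V$ be a subspace. Suppose that*
$$\Delta(a):=\operatorname{codim}(K+a(F)V)\le\deg a$$
*for every monic $a$. Then $K+\operatorname{span}\{v,Fv,\ldots\}=V$ for almost all $v\in V$.*

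*Proof.* Write $aV=a(F)V$ and $\langle v\rangle=\operatorname{span}\{v,Fv,\ldots\}$. The vectors for which the conclusion fails are the common zeros of a family of minors. It therefore suffices to find one suitable $v$ in the complexification of $V$.

The hypothesis extends to complex polynomials. Indeed, let $g$ and $l$ be the monic gcd and lcm of $a$ and its conjugate $\bar a$. Both are real. The spaces $K+aV$ and $K+\bar aV$ have sum $K+gV$, and their intersection contains $K+lV$. Hence
$$2\Delta(a)\le\Delta(g)+\Delta(l)\le2\deg a.$$
We now work over $\mathbb C$ and use induction on $\dim V$. The case $V=0$ is trivial.

*Case 1: $\Delta(a)=\deg a$ for some $a$ with $0\ne aV\ne V$.* The hypothesis passes to $V/aV$ with the image of $K$. It also passes to $aV$ with the subspace $K\cap aV$, because
$$aV/\big((K\cap aV)+abV\big)\cong(K+aV)/(K+abV)$$
has dimension $\Delta(ab)-\Delta(a)\le\deg b$. By induction, every $v$ outside a proper algebraic subset satisfies both
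$$K+aV+\langle v\rangle=V\qquad\text{and}\qquad aV\subseteq K+\langle a(F)v\rangle.$$
Together these give $K+\langle v\rangle=V$.

*Case 2: $\Delta(a)<\deg a$ whenever $0\ne aV\ne V$.* Suppose first that $K\subseteq(F-\lambda I)V$ for every eigenvalue $\lambda$. Then $\dim\ker(F-\lambda I)=\Delta(z-\lambda)\le1$. So $F$ has a cyclic vector, and we are done.

Otherwise, some hyperplane $V_1$ contains $(F-\lambda I)V$ for some $\lambda$ but does not contain $K$. It is $F$-invariant, and $K+V_1=V$. For monic $b$, the codimension of $(K\cap V_1)+bV_1$ in $V_1$ equals that of $K+bV_1$ in $V$. This number is

- zero if $bV=V$;
- equal to $\Delta(b)$ if $bV=0$;
- at most $\Delta(b)+1\le\deg b$ otherwise.

Induction gives $v\in V_1$ with $(K\cap V_1)+\langle v\rangle=V_1$. Hence $K+\langle v\rangle=V$. ∎

**Lemma 6.** *Let $c_1\le\cdots\le c_k$ and $j$ be integers, and let $1\le q\le k$. If $\sum_{i\le q}c_i\ge j$, then $\sum_{i\le k}c_i\ge j+(k-q)\lceil j/q\rceil$. The converse holds if $c_k-c_1\le1$.*

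*Proof.* The first hypothesis gives $c_q\ge\lceil j/q\rceil$, which proves the first claim. If instead $\sum_{i\le q}c_i<j$, then $c_1\le\lceil j/q\rceil-1$. When $c_k-c_1\le1$, all $c_i$ are then at most $\lceil j/q\rceil$, and the total is below the stated bound. ∎

The number $h(\delta)$ in the next lemma is the familiar codimension of a splitting type of vector bundles on the projective line. We give a direct count, using the standard dimension theory of semialgebraic sets [16].

**Lemma 7.** *For any $T\ge1$, the inputs of length $T$ with given indices $\delta$ form a semialgebraic set $S_\delta$ of dimension at most $mT-h(\delta)$, where $h(\delta)=\sum_{i,k}(\delta_k-\delta_i-1)_+$.*

*Proof.* By Lemma 1(a) and (F1), $S_\delta$ is defined by rank conditions on Hankel matrices. If $\delta=(0,\ldots,0,T+1)$, then $S_\delta=\{0\}$ and $h(\delta)=mT$. Otherwise all $\delta_i\le T$, and $0\notin S_\delta$.

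Let $\Omega$ be the set of tuples $(u,\eta_1,\ldots,\eta_{m+1})$ such that $u\in S_\delta$, $\eta_i\in\mathscr N_{\delta_i+1}(u)$, and the rows $z^k\eta_i$ with $0\le k<T-\delta_i$ span $\mathscr N_T(u)$. These rows always belong to $\mathscr N_T(u)$, and they span it when the $\eta_i$ come from a reduced basis of $\mathscr F$. So the fiber of $\Omega$ over each $u\in S_\delta$ is a nonempty open subset of $\prod_i\mathscr N_{\delta_i+1}(u)$. Its dimension is
$$\sum_{i,k}(\delta_i+1-\delta_k)_+=(m+1)^2+h(\delta).$$

On the other hand, the $\eta_i$ determine the hyperplane $\mathscr N_T(u)$, and hence determine $u$ up to a scalar. Therefore
$$\dim\Omega\le m\sum_i(\delta_i+1)+1=mT+(m+1)^2.$$
Subtracting the fiber dimension proves the claim. ∎
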